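\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Analysis of Schedule-Free Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schedule-Free (SF) method is designed to run without knowledge of the training horizon $T$. For smooth, lower-bounded objectives and interpolation parameter $\beta_t=1$, Brown \cite{brown} bounded its smallest squared gradient norm by $O(1/\log T)$ under uniform averaging, by $O(T^{-(1-\alpha)})$ under polynomial averaging, and by $O(\log T/T)$ under a linearly growing stepsize and a growth assumption. That analysis tunes a Lyapunov potential and then estimates a residual term for each schedule. We give a simpler proof that needs neither step. Every constant-stepsize bound follows by completing one square and summing the result. The growing-stepsize bound follows from the update rule alone, and it holds at the last iterate without the logarithm. We obtain the stated explicit constants or better ones, for both exact and stochastic gradients.
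\end{abstract}

\section{Introduction}
Standard guarantees for stochastic first-order methods choose the stepsize as a function of the number of iterations \cite{ghadimi}, although that number is often decided only during training. The Schedule-Free method of Defazio et al.\ (2024) \cite{road} replaces stepsize decay by iterate averaging. Its original theory is convex, and nonconvex guarantees were later given by Ahn et al.\ \cite{ahn}, Brown \cite{brown}, and Chae and Kim \cite{chae}.

This paper gives a short proof of Brown's main results, Theorems 3--5 of \cite{brown}. We use the fact that the step of the averaged iterate, and its remaining distance to the base iterate, are the fractions $c$ and $1-c$ of a single vector. Smoothness contributes at most $c$ times the squared length of this vector, and the remaining distance contributes $(1-c)^2$ times it. The inequality
\[
c+(1-c)^2\le 1\qquad(0\le c\le 1)
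\]
then does the work of the tuned potential and of the sign computations that accompany it.

We state the theorems for exact gradients. Appendices \ref{app:descent} and \ref{app:main} prove them directly for gradients of variance at most $\sigma^2$, with an additive term of at most $\sigma^2$ where \cite{brown} has $2\sigma^2$. The proofs use no result from the literature.

\section{Preliminaries and Notation}
We write $\|\cdot\|$ for the Euclidean norm and $f^*=\inf f$. The horizon $T\ge3$ is an integer, and all stepsizes are positive.

\begin{ass}\label{ass:smooth}\hfill
\begin{enumerate}
\item \textbf{Smoothness:} $f:\R^d\to\R$ has an $L$-Lipschitz gradient. In particular,
\begin{equation}\label{eq:smooth}
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2\qquad\text{for all }x,v\in\R^d.
\end{equation}
\item \textbf{Lower bound:} $f^*>-\infty$.
\end{enumerate}
\end{ass}

\section{Related Work}
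We recall the algorithm, then the tools that we borrow from earlier analyses, and finally the known nonconvex results for SF.

\subsection{Overview of Schedule-Free}
SF starts from $x_0=z_0$ and queries the gradient at $y_t=(1-\beta_t)z_t+\beta_tx_t$. Theorems 3--5 of \cite{brown} all take $\beta_t=1$, and so do we. With exact gradients the method is then
\begin{equation}\label{eq:sf}
z_{t+1}=z_t-\eta_t\nabla f(x_t),\qquad x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_{t+1}.
\end{equation}
We abbreviate
\[
g_t=\nabla f(x_t),\qquad \Delta_t=f(x_t)-f^*,\qquad \delta_t=z_t-x_t .
\]

\subsection{SGD with Momentum}
Iteration \eqref{eq:sf} is primal averaging, a reparametrization of heavy-ball momentum \cite{defazio}. Tracking the objective together with a squared velocity is the classical way to study such methods without convexity \cite{zavriev,ipiano}. In the stochastic setting, Liu et al.\ \cite{liu} use a potential containing $f(z_t)$ and all past displacements, and Brown credits them with a logarithmic rate for uniform averaging. Defazio \cite{defazio} uses a three-term potential. Kondo and Iiduka \cite{kondo} use two terms, with a tuned coefficient and a sign condition on the residual. Their extension to variable momentum takes the momentum to be nonincreasing, whereas uniform averaging drives it up to one.

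Our two tools are standard. Rewriting the inner product in \eqref{eq:smooth} through squared norms is used, for example, by Li et al.\ \cite{page}. Summing differences against monotone weights is familiar from online gradient descent \cite{zinkevich}.

\subsection{Back to Schedule-Free}
Ahn et al.\ \cite{ahn} analyze a randomized form of SF by online-to-nonconvex conversion. Chae and Kim \cite{chae} prove an $O(1/T)$ rate at the points $y_t$ for constant $\beta<1$, using a potential tuned to cancel an inner product. Their bound carries a factor $1/(1-\beta)$ and does not cover \eqref{eq:sf}.

The closest argument to ours is Brown's \cite{brown}, from which we take the idea of tracking $\Delta_t$ and $\|\delta_t\|^2$. It combines them into
\begin{equation}\label{eq:V}
V_t=\Delta_t+A_t\|\delta_t\|^2,\qquad A_t=\frac{c_{t+1}(1-L\eta_tc_{t+1})}{2\eta_t(1-c_{t+1})^2}.
\end{equation}
Even at $\beta_t=1$, the resulting descent inequality contains the residual
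\[
\Bigl[\frac{c_{t+1}}{2\eta_t}-\frac{c_t(1-L\eta_tc_t)}{2\eta_t(1-c_t)^2}\Bigr]\|\delta_t\|^2,
\]
which is expanded and estimated for each of four schedules. Our proof differs in three ways:
\begin{itemize}
\item it keeps the two quantities separate, so there is no coefficient to solve for and no residual;
\item it treats all monotone averaging weights, increasing or decreasing, in one summation;
\item it needs no descent argument for the growing stepsize.
\end{itemize}

\section{One-step framework}
For a constant stepsize, the squared gradient is bounded by two differences.

\begin{lem}\label{lem:step}
Let Assumption \ref{ass:smooth} hold, with $\eta_t=\eta\le1/L$ and $c_{t+1}\in(0,1]$. Then
\[
\eta^2\|g_t\|^2\le\frac{2\eta}{c_{t+1}}(\Delta_t-\Delta_{t+1})+\|\delta_t\|^2-\|\delta_{t+1}\|^2 .
\]
\end{lem}

If the averaging weights increase, this inequality can be summed as it stands. If they decrease, it can be summed after multiplication by $c_{t+1}$. We start the sum at $t=2$ to match \cite{brown}, and put
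\[
W=\Delta_2+\frac{c_3}{2\eta}\|\delta_2\|^2,\qquad S=\sum_{t=2}^{T-1}\min\{c_3,c_{t+1}\}.
\]
The quantity $W$ is a discrete counterpart of the continuous-time energy in \cite{chae}.

\begin{lem}\label{lem:sum}
Let Assumption \ref{ass:smooth} hold, let $\eta_t=\eta\le1/L$, and let $c_3,c_4,\dots$ be any monotone sequence in $(0,1]$. Then
\[
\min_{2\le t\le T-1}\|\nabla f(x_t)\|^2\le\frac{2W}{\eta\max\{1,S\}}.
\]
\end{lem}

Since $1-L\eta c_3\ge1-c_3\ge(1-c_3)^2$, definition \eqref{eq:V} gives
\begin{equation}\label{eq:WV}
W\le V_2 .
\end{equation}
Each bound below therefore also holds with Brown's $V_2$ in place of $W$.\footnote{For the exponent $\alpha=0$ below, $A_2$ is undefined but $\delta_2=0$, and we read $V_2=\Delta_2=W$. The appendix of \cite{brown} also computes with a shifted index, which puts $c_2$ in place of $c_3$ in $A_2$. Then $2\eta A_2\ge c_2/(1-c_2)\ge c_3$, because $c_2\ge c_3$ or $c_2\ge1/2$ in each schedule for which a rate is derived there. So \eqref{eq:WV} holds under both conventions.}

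\subsection{Constant stepsize and uniform averaging}
\begin{thm}\label{thm:uniform}
Let Assumption \ref{ass:smooth} hold, and run \eqref{eq:sf} with $c_{t+1}=1/(t+1)$ and $\eta_t=\eta\le1/L$. Then
\[
\min_{2\le t\le T-1}\|\nabla f(x_t)\|^2\le\frac{4W}{\eta\log T}.
\]
\end{thm}

By \eqref{eq:WV}, this gives Theorem 3 of \cite{brown}. The derivation there replaces $S=\frac13+\dots+\frac1T$ by $\log T$, although $S<\log T$. The constant $2$ in Lemma \ref{lem:sum} leaves enough room to justify the stated constant $4$ for every $T\ge3$.

\subsection{Linearly growing stepsize}
For this regime Brown imposes the following condition.

\begin{ass}\label{ass:growth}
For some $D>0$, the iterates satisfy $\|\delta_t\|^2\le D^2(t+1)$ at every $t\ge0$.
\end{ass}

The gradient is a linear combination of $\delta_t$ and $\delta_{t+1}$, so this condition bounds it directly.

\begin{thm}\label{thm:linear}
Run \eqref{eq:sf} with $c_{t+1}=1/(t+1)$ and $\eta_t=\eta_0(t+1)$, and let Assumption \ref{ass:growth} hold. Then for every $t\ge2$,
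\[
\|\nabla f(x_t)\|^2\le\frac{8D^2}{\eta_0^2\,(t+1)} .
\]
\end{thm}

Theorem 4 of \cite{brown} also requires Assumption \ref{ass:smooth} and $\eta_0\le1/L$, which make $V_2\ge0$. It bounds the minimum over $2\le t\le T-1$ by $4V_2/(\eta_0T)+O(D^2\log T/T)$, with a hidden constant that depends on $\eta_0$ and $L$. Taking $t=T-1$ above gives this bound without the first term and without the logarithm.

\subsection{Constant stepsize with polynomial averaging}
\begin{thm}\label{thm:poly}
Let Assumption \ref{ass:smooth} hold, let $\alpha\ge0$, and run \eqref{eq:sf} with $\eta_t=\eta\le1/L$. If $c_{t+1}=(t+1)^{-\alpha}$, then
\[
\min_{2\le t\le T-1}\|\nabla f(x_t)\|^2\le
\begin{cases}
\dfrac{4W(1-\alpha)}{\eta\,(T^{1-\alpha}-2^{1-\alpha})}, & \alpha\in[0,1),\\[12pt]
\dfrac{4W}{\eta\log T}, & \alpha=1,\\[12pt]
2W/\eta, & \alpha>1.
\end{cases}
\]
If $c_{t+1}=\bigl(\frac t{t+1}\bigr)^\alpha$, then
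\[
\min_{2\le t\le T-1}\|\nabla f(x_t)\|^2\le\frac{2\,(3/2)^\alpha\,W}{\eta\,(T-2)} .
\]
\end{thm}

This gives Theorem 5 of \cite{brown}. For decreasing weights, apply \eqref{eq:WV}. For increasing weights, Brown derives the bound
\begin{equation}\label{eq:old}
\frac{4V_2}{\eta\,(T-2-\alpha\log T)}
\end{equation}
for $\alpha\in[0,1)$, where the denominator is understood to be positive. In that range our bound is at most $3V_2/(\eta(T-2))$, and hence at most \eqref{eq:old}. The range of $\alpha$ appears in Brown's summary and proof, though not in the theorem's statement. Appendix \ref{app:range} shows that some restriction is necessary for \eqref{eq:old}.

\section{Discussion and future work}
The constant-stepsize rates of \cite{brown} are all instances of Lemma \ref{lem:sum}, and the particular schedule matters only when the sum $S$ is evaluated. The same lemma covers other monotone rules, such as piecewise constant weights, with no further analysis.

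The growing-stepsize rate is already implied by Assumption \ref{ass:growth}, so the real question in that regime is which objectives satisfy the assumption. We do not address that question, nor Brown's conjecture that the rate in Theorem \ref{thm:uniform} can be improved.

\appendix

\section{One-Step Descent}\label{app:descent}

\subsection{Stochastic assumptions}
We now allow the update $z_{t+1}=z_t-\eta_t(g_t+\xi_t)$, where $\xi_t$ is the gradient noise.

\begin{ass}\label{ass:noise}
Given $\xi_0,\dots,\xi_{t-1}$, the vector $\xi_t$ has mean zero and expected squared norm at most $\sigma^2$.
\end{ass}

This covers the independent, unbiased, bounded-variance samples of \cite{brown}. We write $\E$ for expectation given $\xi_0,\xi_1$, so that $x_2$, $z_2$, $W$ and $V_2$ are constants. Under Assumption \ref{ass:smooth}, the iterates have finite second moments by induction, so the expectations below are finite. Put
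\[
G=\min_{2\le t\le T-1}\E\|g_t\|^2 .
\]
We prove Lemma \ref{lem:sum} and Theorems \ref{thm:uniform} and \ref{thm:poly} with $G$ on the left and $\sigma^2$ added on the right. We prove Theorem \ref{thm:linear} for $\E\|g_t\|^2$ with no added term. Setting $\sigma=0$ gives the statements in the main text.

\subsection{Lemma \ref{lem:step}}
With noise, the inequality reads
\begin{equation}\label{eq:step}
\eta^2\|g_t\|^2\le\frac{2\eta}{c_{t+1}}(\Delta_t-\Delta_{t+1})+\|\delta_t-\eta\xi_t\|^2-\|\delta_{t+1}\|^2 .
\end{equation}

\begin{proof}
Let $c=c_{t+1}$ and $u=z_{t+1}-x_t$. The updates say that
\[
x_{t+1}-x_t=cu,\qquad \delta_{t+1}=(1-c)u,\qquad \delta_t-\eta\xi_t=u+\eta g_t .
\]
Using first \eqref{eq:smooth} with $L\eta\le1$, and then $c+(1-c)^2\le1$, we get
\[
\frac{2\eta}{c}(\Delta_{t+1}-\Delta_t)+\|\delta_{t+1}\|^2
\le2\eta\langle g_t,u\rangle+\bigl(c+(1-c)^2\bigr)\|u\|^2
\le\|u+\eta g_t\|^2-\eta^2\|g_t\|^2.\qedhere
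\]
\end{proof}

\subsection{Lemma \ref{lem:sum}}
\begin{proof}
Let $w_t=\min\{c_3,c_{t+1}\}$ for $t\ge2$. Assumption \ref{ass:noise} gives $\E\|\delta_t-\eta\xi_t\|^2\le\E\|\delta_t\|^2+\eta^2\sigma^2$, so \eqref{eq:step} yields
\[
\eta^2w_t\bigl(\E\|g_t\|^2-\sigma^2\bigr)\le
2\eta\,\frac{w_t}{c_{t+1}}\bigl(\E\Delta_t-\E\Delta_{t+1}\bigr)
+w_t\bigl(\E\|\delta_t\|^2-\E\|\delta_{t+1}\|^2\bigr).
\]
Since the averaging weights are monotone, one of the sequences $w_t$ and $w_t/c_{t+1}$ is constant and the other is nonincreasing. Both terms on the right therefore telescope, because $a_t(b_t-b_{t+1})\le a_tb_t-a_{t+1}b_{t+1}$ whenever $a_{t+1}\le a_t$ and $b_{t+1}\ge0$. Summing over $2\le t\le T-1$ gives
\[
\eta^2S\,(G-\sigma^2)\le2\eta\Delta_2+c_3\|\delta_2\|^2=2\eta W,
\]
which is the claim when $S\ge1$. When $S<1$, use \eqref{eq:smooth} to get $f^*\le f(x_2-\eta g_2)\le f(x_2)-\frac\eta2\|g_2\|^2$. Hence $G\le\|g_2\|^2\le2W/\eta$.
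\end{proof}

\section{Main Theorems}\label{app:main}

\subsection{Theorem \ref{thm:uniform}}
\begin{proof}
Here $S=\sum_{k=3}^T1/k$. The trapezoid rule overestimates the integral of the convex function $1/s$, so
\[
2\max\{1,S\}\ge1+S=\frac12+\sum_{k=2}^T\frac1k\ge\int_1^T\frac{ds}s=\log T .
\]
Apply Lemma \ref{lem:sum}.
\end{proof}

\subsection{Theorem \ref{thm:linear}}
\begin{proof}
The updates give $\delta_{t+1}=\frac t{t+1}(z_{t+1}-x_t)=\frac t{t+1}\delta_t-\eta_0t\,(g_t+\xi_t)$. Since the noise is conditionally centered, Assumption \ref{ass:growth} gives, for $t\ge2$,
\[
\eta_0^2\,\E\|g_t\|^2\le\eta_0^2\,\E\|g_t+\xi_t\|^2
=\E\Bigl\|\frac{\delta_t}{t+1}-\frac{\delta_{t+1}}t\Bigr\|^2
\le2D^2\Bigl(\frac1{t+1}+\frac{t+2}{t^2}\Bigr)\le\frac{8D^2}{t+1}.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:poly}}
\begin{proof}
We apply Lemma \ref{lem:sum} in each case. For increasing weights, $S=(2/3)^\alpha(T-2)$. For decreasing weights, the case $\alpha=1$ is Theorem \ref{thm:uniform}, and the case $\alpha>1$ uses only $\max\{1,S\}\ge1$. For $\alpha\in[0,1)$,
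\[
2\max\{1,S\}\ge1+S\ge\sum_{k=2}^Tk^{-\alpha}\ge\int_2^Ts^{-\alpha}\,ds=\frac{T^{1-\alpha}-2^{1-\alpha}}{1-\alpha}.\qedhere
\]
\end{proof}

\section{Range of the Exponent for Increasing Weights}\label{app:range}
The proofs above do not use this appendix. It explains why \eqref{eq:old} cannot be read as a statement about all $\alpha$.

\begin{claim}
Let $\eta=L=1$, $\sigma=0$ and $c_{t+1}=(t/(t+1))^\alpha$. For some $\alpha$ and every sufficiently large $T$, there is an $f:\R^2\to\R$ satisfying Assumption \ref{ass:smooth} such that, from $x_0=0$, the value $\min_{2\le t\le T-1}\|g_t\|^2$ exceeds \eqref{eq:old}.
\end{claim}

\begin{proof}
Fix a large multiple $N$ of $5$ and let $\alpha=3N\log N$. Then $c_{t+1}\le N^{-3}$ for $t<N$, and $c_{t+1}\ge e^{-\alpha/t}\ge N^{-15/8}$ for $t\ge8N/5$. Put $\varepsilon=\sqrt{20/T}$ and $R=2N+\varepsilon T$, with $T$ so large that $\varepsilon(2N+1)\le1$. Let $f(a,b)=h(a)+k(b)$, where the derivatives interpolate the following points linearly and are constant beyond the end points:
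\begin{align*}
h'&:\quad(1,-1),\ (3,1),\ (30,1),\ (32,-\varepsilon),\ (R,-\varepsilon),\ (R+1,0);\\
k'&:\quad(1/\varepsilon,-\varepsilon),\ (1/\varepsilon+1,0).
\end{align*}
Both derivatives are $1$-Lipschitz. To the right of $2$, the function $h$ rises by at least $27$ and then falls by at most $\varepsilon(R+1)\le21$, so its minimum is at $2$. Hence $f(0)-f^*=\frac32+1+\frac\varepsilon2\le3$. Also $z_2=(2,2\varepsilon)$ and $x_2=c_2z_2$, so $f(x_2)\le f(0)$ and $\|\delta_2\|^2\le8$. As $A_2\le N^{-3}$, we get $V_2\le4$.

Let $p_t,q_t$ be the first coordinates of $x_t,z_t$. Since $|h'|\le1$, we have $|q_t|\le t$. For $t\le N$ this gives $|p_t|\le N^2\cdot N^{-3}\le1$, and therefore $q_t=t$. It follows that $q_t\ge N/5$ for $N\le t\le9N/5$, and that $p_t\ge0$ for $t\le9N/5$. The last $N/5$ of these averaging steps give
\[
p_{9N/5}\ge\frac N5\Bigl(1-(1-N^{-15/8})^{N/5}\Bigr)\sim\frac{N^{1/8}}{25}\qquad(N\to\infty).
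\]
So for large $N$, chosen independently of $T$, there is a first time $\tau\le2N$ with $p_\tau\ge32$. Since $p_\tau>p_{\tau-1}$, we have $q_\tau\ge p_\tau$. On $[32,\infty)$ we have $-\varepsilon\le h'\le0$, so induction gives $32\le p_t\le q_t\le2N+\varepsilon t$ for $t\ge\tau$. Thus $h'(p_t)=-\varepsilon$ for $\tau\le t\le T$.

For $t<\tau$, the second coordinate of $x_t$ is at most $2N\varepsilon\le1/\varepsilon$, where $k'=-\varepsilon$. Hence $\|g_t\|^2\ge20/T$ for all $t\le T$. For large $T$ this exceeds $16/(T-2-\alpha\log T)$, which is at least \eqref{eq:old}.
\end{proof}

\end{document}
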